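# Gaussian Networks of Spiking Neurons: How Far Synaptic Variance Can Lower the Critical Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isolated network of integrate-and-fire neurons, with delayed synapses and independent Gaussian weights of mean $\mu/N$ and variance $\sigma^2/N$, is studied in the limit $N\to\infty$. Let $\mu_{\min}$ be the least coupling with which one synchronous volley evokes another when $\sigma=0$. It is proved that, as $\sigma\to\infty$, the activity left by any finite stimulus dies out if $\mu\le-(1+o(1))\,\sigma^2\ln\sigma/\mu_{\min}$. The order $\sigma^2\ln\sigma$ is optimal for every positive delay. For $\alpha$-function synapses the constant is also optimal, in the limit of long delays. There, suitably tuned pulses produce endless trains of volleys whose sizes follow any prescribed binary sequence. Near the bound, no solution tends to a constant positive firing rate.

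PACS numbers: 87.19.La, 87.18.Sn, 02.50.Ey

---

Whether a recurrent network can keep firing after its input is removed is a basic question of neuronal dynamics, for spinal circuits as well as for the cortex. In a model of the *Xenopus* tadpole, Fulvi Mari [1] reduced a large network of integrate-and-fire (IF) neurons with Gaussian weights to a single neuron driven by self-consistent colored noise. For equal weights he computed the least mean coupling $\mu_{\min}$ with which a volley regenerates itself. His simulations suggested that a small synaptic variance lowers the critical bound, and he listed chaos among the open topics.

Later work showed that fluctuations can sustain firing even under net inhibition. Stationary states of this kind have been studied by simulation and by self-consistent rate equations [2,3], recently for quadratic neurons with Gaussian weights in the white-noise approximation [4]. In discrete time, Soula, Beslon and Mazet [5] gave a sufficient condition for extinction for memoryless neurons with zero-mean weights. For such units the activity obeys a one-dimensional map, as in Amari's work [6]. These results do not say how far the bound can fall in the model of [1], whose solutions may oscillate, burst, and have strongly correlated spike trains. In the present work a lower bound is proved for all these solutions, and matching examples are constructed.

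The network is that of [1]. With threshold $1$, reset $0$ and membrane time constant $1$,
$$\dot V_i=-V_i+I_i(t)+\sum_{j\ne i}w_{ij}\sum_kJ(t-T_j^k).\tag{1}$$
The weights are independent Gaussian variables of mean $\mu/N$ and variance $\sigma^2/N$. The synaptic current is $J(t)=J_0(t-\tau)$, with delay $\tau>0$. Throughout, $J_0\ge0$ vanishes for $t<0$, has integral $1$, and satisfies $\sum_k\sup_{[k,k+1]}J_0<\infty$. The main example is the $\alpha$-function $\alpha^2te^{-\alpha t}$. The postsynaptic potential and its peak are
$$\varepsilon(t)=\int_{-\infty}^te^{s-t}J(s)\,ds,\qquad \varepsilon_*=\max\varepsilon=1/\mu_{\min}\le1.\tag{2}$$
For the $\alpha$-function, $\mu_{\min}$ is the curve in Fig. 2 of [1]. Note that $\int\varepsilon=1$ and that $e^t\varepsilon(t)$ is nondecreasing.

The neurons are initially at rest. A *stimulus* assigns them independently, and independently of the weights, to finitely many groups. Each group receives an arbitrary bounded current $I(t)$ of finite duration. Write $b(t)=\int_{-\infty}^te^{s-t}I(s)\,ds$. A *pulse of size $p$* gives a fraction $p$ of the neurons the current $1/(1-e^{-1})$ on $[-1,0]$, so that they fire once, at time $0$. For a pulse, $0\le b\le1$.

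Let $T_1<T_2<\dots$ be the spike times of the equivalent neuron, and put
$$R(t)=\sum_{T_k\le t}e^{T_k-t},\qquad X(t)=\sum_k\varepsilon(t-T_k)=(J*R)(t).$$
After one integration, the mean-field equations of [1] read
$$V=U-R,\qquad U=b+\mu\langle X\rangle+\xi,\qquad\langle\xi(t)\xi(t')\rangle=\sigma^2\langle X(t)X(t')\rangle.\tag{3}$$
Here $\xi$ is a continuous centered Gaussian process independent of $I$, and a spike occurs whenever $V$ reaches $1$. The law of $U$ up to time $t$ determines that of $X$, and hence that of $U$, up to $t+\tau$. Spike counts grow at most linearly with $\sup|U|$, so they have finite moments. Thus Eq. (3) has a solution, unique in law. Its relation to Eq. (1) is proved at the end of this letter.

Let $n(\Delta)$ count the spikes in a set $\Delta$, and let $m(\Delta)=\langle n(\Delta)\rangle$. The activity *persists* if $m(\mathbb R)=\infty$, and *dies out* otherwise. The critical bound $\mu_c(\sigma)$ is the infimum of the $\mu$ for which some stimulus gives persistent activity. From now on $\mu<0<\sigma$, and
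$$g=-\mu,\qquad K=\frac g{\sigma^2},\qquad\rho(t)=\frac{(\varepsilon^2*m)(t)}{(\varepsilon*m)(t)}\le\varepsilon_*,$$
with $0/0=0$. The ratio $\rho$ measures synchrony. It equals $\int\varepsilon^2$ for a constant firing rate, and $\varepsilon_*$ at the peak of the response to a perfect volley.

**Theorem 1.** *Let $0<c'<c$. There is $K_0$, depending only on $J_0,c,c'$, with the following property. If $K\ge\max(K_0,c\ln\sigma)$, then for every $\tau>0$ and every stimulus, persistent activity satisfies $\limsup_{t\to\infty}\rho(t)\ge c'$. In particular, if $c'>\varepsilon_*$, the activity always dies out.*

**Theorem 2.** *Let $\tau>0$, $0<c<\varepsilon_*^2/2$ and $\mu=-c\sigma^2\ln\sigma$. For all large $\sigma$, some pulse gives persistent activity.*

**Theorem 3.** *Let $J_0$ be an $\alpha$-function, let $\varepsilon$ peak at time $\tau+u_*$, and let $0<c<\varepsilon_*$. Let $y_-<y_+$ be the roots of*
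$$F(y):=\frac{4y\varepsilon_*^2}{(1+y\varepsilon_*)^2}=c.$$
*For each $\delta>0$ there are $\tau_0,\sigma_0$ such that the following holds when $\tau\ge\tau_0$, $\sigma\ge\sigma_0$ and $\mu=-c\sigma^2\ln\sigma$. For every sequence of signs $s_0,s_1,\dots$ there are a pulse and times $0=t_0<t_1<\cdots$ with*
$$|t_{k+1}-t_k-\tau-u_*|\le\delta,\qquad\big|\,g\,m([t_k-\delta,t_k+\delta])-y_{s_k}\big|\le\delta$$
*for all $k$. Moreover, $g\,m(\Delta)\le\delta$ for every interval $\Delta$ of length at most $1$ that avoids these windows.*

Together the theorems give
$$\frac1{2\mu_{\min}^2}\le\liminf_{\sigma\to\infty}\frac{-\mu_c(\sigma)}{\sigma^2\ln\sigma}\le\limsup_{\sigma\to\infty}\frac{-\mu_c(\sigma)}{\sigma^2\ln\sigma}\le\frac1{\mu_{\min}},\tag{4}$$
and for $\alpha$-functions both limits tend to $1/\mu_{\min}$ as $\tau\to\infty$. The curve computed in [1] for equal excitatory weights thus also governs the opposite extreme of strong disorder and strong inhibition.

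A heuristic explains the scale. A volley involving a fraction $y/g$ of the neurons produces a potential of mean $-y\varepsilon$ and variance $y\varepsilon^2/K$. Whatever $y$ is, the threshold is then crossed with probability at most about $e^{-2K/\varepsilon_*}$. To regenerate the volley this must reach $1/g$, which is roughly $\sigma^{-2}$. A logarithm of similar origin appears in the stationary theory of conductance-based networks [7]. The difficulty is that the variance in Eq. (3) also contains pairs of spikes from the same neuron, so bursts could sustain the noise at little cost in inhibition. The first two lemmas exclude this.

The proofs use the measure $a=gm$ and the functions
$$M=g\langle X\rangle=\varepsilon*a,\qquad Q=g\langle X^2\rangle,\qquad\theta=\frac QM,\qquad\Gamma=\frac{4Q}{(1+M)^2}\le\theta\min(1,4M).\tag{5}$$
Given $I$, the potential $U$ has mean $b-M$ and variance $Q/K$. Define also
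$$Z(t)=\sup_{s\le t}e^{s-t}\,[U(s)-1]\ge0.$$
Since $V<1$ and $e^tR(t)$ is nondecreasing, $Z\le R$. If $T$ is the last spike up to time $t$, then $U(T)=R(T)$, so $R(t)-e^{T-t}=e^{T-t}[U(T)-1]$. Hence
$$R(t)-e^{T-t}\le Z(t),\qquad Z\le R\le1+Z.\tag{6}$$

Two Gaussian inequalities are needed. Slepian's inequality [8] concerns two centered Gaussian vectors with equal variances. If the first has the larger covariances, then the probability that some component exceeds its prescribed level is no greater for the first than for the second.

Fix $t$, and let $v(s)$ be the variance of $e^{s-t}\xi(s)$. Because $e^sX(s)$ is nonnegative and nondecreasing, this process has covariance at least $\min(v(s),v(s'))$. Therefore, for a standard Brownian motion $B$, a continuous function $\ell$ and an interval $\Delta$,
$$P\big(\exists s\in\Delta:e^{s-t}\xi(s)>\ell(s)\big)\le P\big(\exists s\in\Delta:B(v(s))>\ell(s)\big).\tag{7}$$
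This holds whatever the correlations of the spike train. It is combined with the standard formulas, for $u,\lambda>0$,
$$P(\exists v:B(v)>u+\lambda v)=e^{-2\lambda u},\qquad P\Big(\max_{[0,v]}B>u\Big)\le e^{-u^2/2v}.$$

The second inequality is Ehrhard's [9], in the following form. If $Z$ is the almost surely finite supremum of a separable Gaussian process with arbitrary mean, then $\Phi^{-1}(P(Z\le u))$ is concave in $u$. Here $\Phi$ is the standard normal distribution function, and $\varphi$ will denote its density.

**Lemma 1.** *Suppose that $L>0$ and that, for all $s\le t$ and all groups,*
$$e^{s-t}[b(s)-1]\le L,\qquad e^{s-t}\theta(s)\le2KL.$$
*Then $P(Z(t)>u)\le e^{1-u/L}$, and at time $t$*
$$\langle RZ\rangle\le\gamma(L)\langle R\rangle,\qquad\langle R^2\rangle\le[1+\gamma(L)]\langle R\rangle.$$
*The function $\gamma$ is universal, with $\gamma(L)\le3+44L$ and $\gamma(L)\to0$ as $L\to0$.*

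*Proof.* It suffices to argue conditionally on $I$. The hypothesis gives $v(s)=e^{2(s-t)}\theta(s)M(s)/K\le2Le^{s-t}M(s)$. So $Z>L+u$ implies $e^{s-t}\xi(s)>u+v(s)/2L$ for some $s$. By Eq. (7) this has probability at most $e^{-u/L}$, which proves the tail bound.

If $\xi$ vanishes up to time $t$, then $Z\le L$ and Eq. (8) below is trivial. Otherwise let $\Psi(u)=\Phi^{-1}(P(Z\le Lu))$. For $u\ge2$ the number $x=\Psi(u)$ is finite and positive. At $u'=2+2(x+1)^2$,
$$P(Z>Lu')\le e^{-1-2(x+1)^2}\le\varphi(2x+2)\le1-\Phi(2x+1).$$
Thus $\Psi(u')\ge2x+1$ and $u'>u$. By concavity, the right derivative satisfies $\Psi'(u)\ge(x+1)/(u'-u)\ge1/(2x+2)$. Also $\varphi(x)/[1-\Phi(x)]\ge\max(x,\tfrac12)\ge(x+1)/3$. The product of these two quantities is the derivative of $-\ln P(Z>Lu)$, which is therefore at least $1/6$. Since $Z\le R$, Markov's inequality gives
$$P(Z>u)\le e^{-(u-2L)/6L}\,P(Z>2L)\le e^{-(u-2L)/6L}\,\frac{\langle R\rangle}{2L}\qquad(u\ge2L).\tag{8}$$
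By Eq. (6), $RZ\le uR+(1+Z)(Z-u)_+$. Integrating Eq. (8) yields
$$\langle RZ\rangle\le\Big[u+(3+3u+36L)\,e^{-(u-2L)/6L}\Big]\langle R\rangle.$$
Let $\gamma(L)$ be the infimum of the bracket over $u\ge2L$. The choices $u=2L$ and, for small $L$, $u=\sqrt L$ give its two properties. Finally, $R^2\le R+RZ$. ∎

Below, *late* means after a time that may depend on all parameters and on the stimulus. For a pulse, the statements hold at every positive time. The required size of $K$ never depends on the delay or on the stimulus.

**Lemma 2.** *If $K\ge44$, then $\langle R^2\rangle/\langle R\rangle$ is bounded in time, and Lemma 1 applies with $L=5/K$ at late times. For each $\eta>0$ and all large $K$, at late times*
$$\rho\le\theta\le\rho+\eta.\tag{9}$$

*Proof.* Let $0\le\tilde J\le J$ have integral $\lambda$. If $\langle R(s)^2\rangle\le\Theta\langle R(s)\rangle$ wherever $\tilde J(t-s)>0$, the Cauchy–Schwarz inequality gives
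$$\langle(\tilde J*R)(t)^2\rangle\le\lambda\,\Theta\,\langle X(t)\rangle.\tag{10}$$
Take $L=\max(1,\sup b)$ and $\Theta=4+44L\le2KL$. If $\theta\le\Theta$ up to time $t$, Lemma 1 gives $\langle R^2\rangle\le\Theta\langle R\rangle$ up to $t$. Then Eq. (10) gives $\theta\le\Theta$ up to $t+\tau$. Both bounds therefore hold forever. For a pulse, the same induction works with $L=5/K$ and $\Theta=9$.

For a general stimulus, let $\bar\theta=\limsup\theta$. Lemma 1 applies at late times with any $L>\bar\theta/2K$. Split $J*R$ into the contributions of early and late times. The mass of $J$ falling on the early times tends to zero, so Eq. (10) and Minkowski's inequality give $\bar\theta\le4+44L$. Hence $\bar\theta\le4+\bar\theta/2$, so $\bar\theta\le8$ and $L=5/K$ is allowed.

The diagonal terms of $X^2$ give $\rho\le\theta$. For the upper bound, restrict $J$ to $[\tau,\tau+d]$, call the result $J_1$, and let $\lambda$ be the omitted mass. Write $r_k(s)=e^{T_k-s}\mathbf 1_{s\ge T_k}$. For $s\le s'\le s+d$, Eq. (6) gives
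$$\sum_{j\ne k}r_j(s)r_k(s')\le e^d\sum_{j\ne k}r_j(s')r_k(s')\le2e^dR(s')Z(s').$$
Expanding the square, one obtains
$$(J_1*R)(t)^2\le\sum_k\varepsilon(t-T_k)^2+4e^d\,[J_1*(RZ)](t).$$
Average this, and apply Eq. (10) to the rest of $J$. The result is
$$\sqrt\theta\le\sqrt{\rho+4e^d\gamma(5/K)}+3\sqrt\lambda+o(1)\qquad(t\to\infty).$$
The last term comes from early times and is absent for a pulse. Since $\rho\le1$, taking first $d$ and then $K$ large proves Eq. (9). ∎

In particular, the activity cannot run away when $K\ge44$. From now on $K$ is large enough that $\theta\le2$ at late times. The next lemma shows that the firing is decided by the single function $\Gamma$.

**Lemma 3.** *Fix $0<c_1<c<c_2$, and let $K$ be large.*

*(a) Suppose $K\ge c\ln\sigma$. If $\Delta$ is a late interval of length at most $1$ and $\Gamma_\Delta:=\sup_\Delta\Gamma\le c_1$, then $a(\Delta)\le\Gamma_\Delta/K$.*

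*(b) Suppose $K=c\ln\sigma$ and the stimulus is a pulse. If $\Gamma(t)\ge c_2$, then $g\langle R(t)\rangle\ge K$.*

*Proof.* (a) Fix a small $\delta>0$. A spike at a late time $s$ requires $\xi(s)>(1-\delta)[1+M(s)]$, because $b\to0$. For a pulse this holds at every $s>0$, because $b$ is cancelled by the reset at time $0$. If $\Gamma_\Delta=0$ there are no spikes in $\Delta$. Otherwise put $x^2=4K/\Gamma_\Delta\ge4K/c_1$.

Use Eq. (7) with $t$ the left end of $\Delta$. A spike at $s\in\Delta$ requires
$$e^{s-t}\xi(s)>(1-\delta)\max\big(1,x\sqrt{v(s)}\big).$$
Since $\theta\le2$, one has $\langle X^2\rangle\le4$ and $v\le4e^2\sigma^2$. As $\ln\sigma\le x^2/4$, only $O(x^2)$ of the levels $v_j=(1+\delta)^j/x^2$, $j\ge0$, are needed to cover this range. If $j$ is the least index with $v(s)\le v_j$, the maximum above is at least $x\sqrt{v_j/(1+\delta)}$. A union bound over $j$ gives
$$P(n(\Delta)>0)\le C x^2\exp\Big[-\frac{(1-\delta)^2}{1+\delta}\,\frac{x^2}2\Big].$$
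Next, $n(\Delta)\le e(1+Z)$, with $Z$ taken at the right end of $\Delta$. By Lemmas 1 and 2, each moment of this variable is bounded by a constant. Hölder's inequality then gives $m(\Delta)\le C\,P(n(\Delta)>0)^{1-\delta}$. Finally,
$$g=K\sigma^2\le Ke^{2K/c}\le Cx^2e^{(c_1/c)x^2/2}.$$
For small $\delta$ it follows that $a(\Delta)\le Cx^4e^{-\delta'x^2}$ with some $\delta'>0$. For large $K$ this is at most $4/x^2=\Gamma_\Delta/K$.

(b) Put $x=2\sqrt{K/c_2}$. The standard deviation $S$ of $\xi(t)$ satisfies $xS\ge1+M\ge1$. Since $R\ge(\xi-1-M)_+$,
$$\langle R(t)\rangle\ge\frac{1-\Phi(x+1)}x=e^{-2K/c_2+o(K)}.$$
Multiply by $g=Ke^{2K/c}$. ∎

To return from $a$ to $M$, write $a_k=a([k,k+1))$ and $E_i=\max_{[i-1,i+1]}\varepsilon$. The monotonicity of $e^t\varepsilon$ gives $E_i\le e^3\int_{i+1}^{i+2}\varepsilon$, and so
$$\max_{[k,k+1]}M\le\sum_{j\le k}E_{k-j}\,a_j,\qquad\sum_iE_i\le e^3.\tag{11}$$

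*Proof of Theorem 1.* Suppose $\limsup\rho<c'$, and put $c_1=(c+c')/2$. By Eqs. (5) and (9), $\Gamma\le\min(c_1,8M)$ at late times. Lemma 3(a) and Eq. (11) give
$$a_k\le\frac8K\sum_{j\le k}E_{k-j}\,a_j$$
for all large $k$. If $K\ge16e^3$, summation gives $\sum_{k\le l}a_k\le C+\frac12\sum_{k\le l}a_k$, with $C$ independent of $l$. Hence $m(\mathbb R)<\infty$. ∎

The examples are obtained by varying the size of a pulse. This requires some care, because a spike can appear abruptly when the potential grazes the threshold. Let $t_{\rm on}=\inf\{t:\langle X(t)\rangle>0\}$.

**Lemma 4.** *(a) For any stimulus and any $T$, the times $\min(T_k,T)$ are almost surely continuous under uniformly small continuous perturbations of $U$ that vanish up to $t_{\rm on}$. The measure $m$ has no atoms after $t_{\rm on}$.*

*(b) For pulses and $K\ge44$, $m((-\infty,t])$ is jointly continuous in $p\in[0,1]$ and $t\ge0$.*

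*Proof.* (a) The case $t_{\rm on}\ge T$ is trivial. With $f=e^tU$,
$$T_k=\inf\Big\{t:f(t)\ge e^t+\sum_{j<k}e^{T_j}\Big\}.$$
By induction on $k$, each $T_k$ is nonincreasing in $f$. The covariance in Eq. (3) allows one to write $f=f_0+z\psi$, where $\psi=\sigma e^t\langle X\rangle$ and $z$ is standard normal and independent of $f_0$. Given $f_0$, the times $\min(T_k,T)$ are monotone in $z$. They are therefore all continuous at almost every $z$.

Fix such an $f$. Since $V(t_{\rm on})<1$, there is $t'>t_{\rm on}$ such that no sufficiently small perturbation creates a spike in $(t_{\rm on},t']$. After $t'$ the function $\psi$ is bounded away from zero. For any small $\eta>0$, the spike times of a small enough perturbation thus lie between those of $f+\eta\psi$ and $f-\eta\psi$. This proves continuity.

For $t>t_{\rm on}$, the equation $f_0(t)+z\psi(t)=e^t+\sum_{j<k}e^{T_j}$ has at most one solution $z$, since its left side increases strictly and its right side does not increase. Hence there is no atom at $t$.

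(b) Let $p_i\to p$. The spike counts on bounded intervals have moments bounded uniformly in $i$, by Lemmas 1 and 2. Suppose the spike trains converge in law up to time $T$. Then the means and covariances of $U$ converge up to $T+\tau$. The laws are tight because $\varepsilon$ is Lipschitz, so $U$ converges in law in the uniform norm. By (a), the spike trains converge up to $T+\tau$. Here $t_{\rm on}$ is the same for all $p>0$, while at $p=0$ small recurrent inputs evoke no spikes. Induction and the absence of atoms at positive times finish the proof. ∎

*Proof of Theorem 2.* Fix $c_1=c/2$ and $c_2\in(c,\varepsilon_*^2/2)$. Let $D$ be the set of pulse sizes for which $\sup_tM\le1$. It is closed by Lemma 4, it contains $0$, and it does not contain $1$ once $g\varepsilon_*>1$.

On $D$ the bound improves itself. Let $t_*$ be a peak time of $\varepsilon$, so that $\varepsilon(t_*+u)\ge\varepsilon_*e^{-u}$ for $u\ge0$. Then $\varepsilon_*g\langle R(t)\rangle\le M(t+t_*)\le1$. By Lemma 3(b), $\Gamma<c_2$ at all times, and hence $Q\le c_2$. The function $H(t)=\int_{s\le t}e^{2(s-t)}a(ds)$ satisfies
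$$\varepsilon_*^2H(t)\le Q(t+t_*),\qquad g\langle R(t)\rangle=H(t)+\int_0^\infty e^{-u}H(t-u)\,du.$$
Since $M=J*g\langle R\rangle$, it follows that $\sup M\le2c_2/\varepsilon_*^2<1$ on $D$.

Suppose that $p\in D$ and that its activity dies out. Put $h=c_1/8<1$. Choose an integer $k_1\ge1$ such that $\sum_{j<k_1}E_{k-j}a_j<h/4$ for all $k\ge k_1$. For nearby pulse sizes these sums stay below $h/2$, and $M<1$ up to time $k_1$. Suppose that for such a pulse $M$ reaches $h$ at a first time $t>k_1$. Then $\Gamma\le8h=c_1$ on $[k_1,t]$. Lemma 3(a) and Eq. (11) give $M(t)<h/2+8e^3h/K\le h$, a contradiction.

So every $p\in D$ whose activity dies out is interior to $D$ in $[0,1]$. Since $[0,1]$ is connected, $D$ contains a point that is not interior. Its activity persists. ∎

*Proof of Theorem 3.* Let $\varepsilon_0(u)=\varepsilon(\tau+u)$. This function is smooth for $u>0$ and decays exponentially with its derivatives. The identity $e^u\varepsilon_0'(u)=\int_0^ue^sJ_0'(s)\,ds$ shows that it has exactly one positive critical point $u_*$, with $u_*>1/\alpha$ and $\varepsilon_0''(u_*)=J_0'(u_*)<0$. For $y>0$ the profile
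$$F_y(u)=\frac{4y\,\varepsilon_0(u)^2}{[1+y\,\varepsilon_0(u)]^2}$$
therefore has a unique maximum $F(y)$, at $u_*$, and this maximum is nondegenerate.

One may assume $\delta<\min(1,u_*)$, and that the intervals $A_\pm=[y_\pm-\delta/2,\,y_\pm+\delta/2]$ are positive and disjoint. Choose $\zeta>0$ so that $F$ takes both values $c\pm2\zeta$ on each of them.

Consider windows $\Lambda_j=[t_j-\omega,t_j+\omega]$, $0\le j\le k$, with $t_{j+1}-t_j\ge\tau$. Let $\hat a$ be any measure on their union that gives each window a mass in $A_-\cup A_+$, and put
$$G=\frac{4\,\varepsilon^2*\hat a}{(1+\varepsilon*\hat a)^2},\qquad y=\hat a(\Lambda_k).$$
As $\omega\to0$ and $\tau\to\infty$, the difference $G(t_k+\tau+u)-F_y(u)$ tends to zero uniformly for $u\ge-1$, and with two derivatives near $u_*$. The convergence is uniform in $k$ and $\hat a$, because the earlier windows contribute a geometric series. Hence one can fix $\omega\le\delta$, then $\tau_0\ge u_*+4$, and then $\kappa\in(0,\zeta/2]$, so that the following holds for $\tau\ge\tau_0$. On $[t_k+\tau-1,\infty)$ the function $G$ has a unique maximizer $t_{k+1}$, and
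$$|t_{k+1}-t_k-\tau-u_*|\le\delta,\qquad|G(t_{k+1})-F(y)|\le\zeta,\qquad G(t)\le G(t_{k+1})-4\kappa\ \text{ if }|t-t_{k+1}|\ge\omega.\tag{12}$$

Use Lemma 3 with $c_1=c-\kappa$ and $c_2=c+\kappa$. Let $\hat a$ now be the restriction of $a$ to $\Lambda_0,\dots,\Lambda_k$, assumed to be of the above kind. For large $K$,
$$\Gamma\le c-\kappa\ \text{ off these windows up to time }T\quad\Longrightarrow\quad|\Gamma-G|\le\kappa\ \text{ up to time }T+\tau.\tag{13}$$
Indeed, by Lemma 3(a) the mass off the windows is $O(1/K)$ per unit time. By Eq. (11) it changes $\varepsilon*a$ and $\varepsilon^2*a$ by $O(1/K)$. Also $M$ is bounded, so $Q-\varepsilon^2*a=(\theta-\rho)M$ is small by Eq. (9). None of these estimates depends on $k$, $T$ or $\tau$.

Nested closed intervals $P_k$ of pulse sizes are now constructed, together with times $t_1,\dots,t_k$ that depend continuously on $p\in P_k$. They have three properties:

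1. The times have the required spacing, and $a(\Lambda_j)\in A_{s_j}$ for $j\le k$.
2. Off these windows, $\Gamma\le c-\kappa$ up to time $t_k+\tau-1$.
3. The map $p\mapsto a(\Lambda_k)$ sends $P_k$ onto $A_{s_k}$.

For $k=0$ take $P_0=A_{s_0}/g$, since $\Gamma=0$ up to time $\tau$. The step uses an elementary fact: if the range of a continuous function on a closed interval contains a closed interval $A$, then some closed subinterval is mapped exactly onto $A$.

Given $P_k$, define $t_{k+1}$ as in Eq. (12). It is continuous in $p$, by Lemma 4 and the uniqueness of the maximizer. By property 3, $G(t_{k+1})$ takes all values in $[c-\zeta,c+\zeta]$. Choose a subinterval $P'$ on which its range is exactly $[c-2\kappa,c+2\kappa]$.

On $P'$, Eqs. (12) and (13) extend the bound $\Gamma\le c-\kappa$ up to time $t_{k+1}-\omega$. A second application of Eq. (13) gives $|\Gamma-G|\le\kappa$ up to $t_{k+1}+\tau-\omega$. With Eq. (12), this proves property 2 for $k+1$.

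At a point of $P'$ where $G(t_{k+1})=c-2\kappa$, Lemma 3(a) gives $a(\Lambda_{k+1})=O(1/K)$. At a point where $G(t_{k+1})=c+2\kappa$, Lemma 3(b) gives $g\langle R(t_{k+1})\rangle\ge K$. The spikes before $\Lambda_{k+1}$ contribute $O(1)$ to this quantity, so there $a(\Lambda_{k+1})\ge K-O(1)$. By Lemma 4, $a(\Lambda_{k+1})$ is continuous in $p$. It therefore maps some closed subinterval $P_{k+1}\subset P'$ exactly onto $A_{s_{k+1}}$, which completes the step.

Any $p\in\bigcap_kP_k$ has the stated properties, since the mass off the windows is $O(1/K)$ per unit time. ∎

It remains to connect Eq. (3) with the finite network, without the replica argument of [1].

**Proposition.** *Fix the parameters, with $K\ge44$, and a stimulus. As $N\to\infty$, the empirical law of the spike trains of Eq. (1) on any bounded time interval converges in probability to the law given by Eq. (3). If the mean-field activity dies out, then with probability tending to one the network emits only finitely many spikes.*

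*Proof.* Up to a diagonal matrix whose norm tends to zero, the weight matrix is $W=\mu\mathbf 1\mathbf 1^{\!\top}/N+\sigma\Xi/\sqrt N$, with $\Xi$ standard Gaussian. A standard Gaussian $r\times r$ matrix has norm above $2\sqrt r+u$ with probability at most $e^{-u^2/2}$ [10]. Hence $\|W\|\le C_W:=g+3\sigma$. This and the following bounds hold with probability tending to one. Write $\|x\|_N^2=N^{-1}\sum_i\|x_i\|^2$.

Convergence is proved by Gaussian conditioning, an idea taken from [11]. Regard the recurrent inputs $h_i$ as elements of $L^2[t_{\rm on},t_{\rm on}+k\tau]$. A *query* reveals $z_l=\Xi o_l$. Here the unit vector $o_l$ is orthogonal to its predecessors, and is chosen from the stimuli and the earlier answers. The $z_l$ are independent standard Gaussian vectors, independent of the stimuli.

Two claims are proved by induction on $k$. First, the empirical law of $(I_i,h_i)$ converges to the mean-field law in quadratic Wasserstein distance. Second, to any given accuracy in $\|\cdot\|_N$, the vector $h$ is approximated by some $\hat h$ determined by the stimuli and a fixed number of queries. Both claims are trivial for $k=0$.

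The output current of neuron $i$ up to time $t_{\rm on}+(k+1)\tau$ is a function $Y_i=\mathcal F(I_i,h_i)$. It has linear growth and is almost surely continuous by Lemma 4(a), so its empirical law converges too. Approximate $\mathcal F$ in mean square by a Lipschitz map $\hat{\mathcal F}$ with finite-dimensional range. Then $\hat Y_i=\hat{\mathcal F}(I_i,\hat h_i)$ is as close to $Y$ as desired in $\|\cdot\|_N$, and $W\hat Y$ is correspondingly close to the new input $WY$.

Add finitely many queries so that the $o_l$ span the coordinate vectors of $\hat Y$. With $u_l=N^{-1/2}\sum_jo_{l,j}\hat Y_j$,
$$N^{-1/2}(\Xi\hat Y)_i=\sum_lz_{l,i}u_l,\qquad\sum_lu_l\otimes u_l=\frac1N\sum_j\hat Y_j\otimes\hat Y_j.$$
Apply the law of large numbers to $(I_i,z_{1,i},z_{2,i},\dots)$. The empirical law of $W\hat Y$ is then asymptotically Gaussian and independent of $I$, with mean $\mu N^{-1}\sum\hat Y_j$ and covariance $\sigma^2N^{-1}\sum\hat Y_j\otimes\hat Y_j$. This Gaussian law depends continuously on the empirical law of $\hat Y$ in the same distance. Letting the approximation errors vanish proves both claims, and Lemma 4(a) gives the convergence of the spike trains.

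For extinction, divide time into windows of length $d=\min(1,\tau)$. Let $n_k\in\mathbb Z^N$ be the vector of spike counts in window $k$, and $S_k$ its support. At late times $b_i\le1/2$. If neuron $i$ last fires in window $k$ at time $T$, then
$$n_{k,i}\le eU_i(T)\le2e\,[U_i(T)-b_i(T)]\le2e\int_{-\infty}^{(k+1)d}e^{s-kd}|h_i(s)|\,ds.$$
Splitting $h$ according to the windows of the presynaptic spikes gives
$$\|n_k\|_N\le\sum_{l<k}\beta_{k-l}\,\|W_{S_k,S_l}\|\,\|n_l\|_N,\tag{14}$$
where the $\beta_j$ depend only on $J$, and $\beta=\sum\beta_j<\infty$ by the assumption on $J_0$.

By a union bound, all submatrices of $W$ with at most $\eta^2N$ rows and columns have norm $O(\eta\sqrt{\ln(1/\eta)})$. Fix $\eta$ so that this is at most $1/2\beta$, and put $\eta'=\eta/(1+C_W\beta)$. If the mean-field activity dies out, Lemma 2 gives $\langle R^2\rangle\to0$. The convergence just proved then provides $k_1<k_2$ with two properties. One has $\|n_k\|_N\le\eta'$ for $k_1\le k<k_2$. For every $k\ge k_2$, the terms $l<k_1$ contribute at most $\eta'/2$ to Eq. (14).

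Suppose the bound $\eta'$ holds from $k_1$ to $k-1$, with $k\ge k_2$. Using $C_W$ in Eq. (14) gives $\|n_k\|_N\le\eta$, so $|S_k|\le\eta^2N$. Using the submatrix bound then gives $\|n_k\|_N\le\eta'$. The bound thus holds for all $k\ge k_1$, and Eq. (14) yields $\limsup\|n_k\|_N\le\frac12\limsup\|n_k\|_N$. The counts are integers, so they eventually vanish. ∎

The results also constrain the kind of activity that can survive. If the population rate tends to a positive constant, then $\rho\to\int\varepsilon^2<\varepsilon_*$. By Theorem 1 this is impossible for $\mu=-c\sigma^2\ln\sigma$ when $c>\int\varepsilon^2$ and $\sigma$ is large. For $\alpha$-functions with long enough delay there is therefore a range
$$\frac{\alpha(2\alpha+1)}{4(\alpha+1)^2}=\int\varepsilon^2<c<\frac1{\mu_{\min}(\alpha)}$$
in which volleys can continue forever although steady firing cannot. For the value $\alpha=5$ used in [1], the range is about $0.38<c<0.60$. In the tadpole regime of [1] a small variance erodes synchrony, whereas here a large variance sustains activity only if the population rate keeps varying. Theorem 3 also gives chaos of the population activity in the symbolic sense: every binary sequence of volley sizes occurs at the same parameter values.

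The limit $N\to\infty$ is taken first, so in a finite network the examples are guaranteed for any fixed number of volleys, not forever. The pulse sizes are tuned, and no stability is claimed for the resulting solutions. At a fixed delay, Eq. (4) determines the order of $\mu_c$ but not its exact constant, which remains open.
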